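# Energy limits for channel position finding: when the Grover speedup survives noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel position finding asks which of $m$ cells contains a target channel, when the others contain a background channel. We determine how the least mean probe energy for this task grows with $m$, for every pair of distinct finite-dimensional channels and every Hamiltonian with zero ground energy. The error probability is fixed, and the protocol may be adaptive, with noiseless memory and any number of channel uses. Only three laws occur: the energy is zero, of order $\sqrt m$, or of order $m$. A linear-algebra test decides which law applies, and in the $\sqrt m$ case we find the exact leading coefficient. This quadratic speedup can occur even for entanglement-breaking cells. It requires adaptiveness: with $r$ layers of probing, the cost becomes $\Theta(m/r+\sqrt m)$. For amplitude damping channels, and for phase-insensitive Gaussian channels with equal output noise, a closed formula gives the optimal energy at vanishing error within a factor of four, for every $m$.

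---

Locating one anomaly among many identical objects is a basic task of sensing. Its quantum form is channel position finding (CPF) [1,2], which models memory readout, radar scanning and spectroscopy. Zhuang and Pirandola [1] bounded the error of every adaptive protocol with a given number of rounds. Their bound is attained, without adaptiveness, for jointly teleportation-covariant channels. Beyond this class, and already for amplitude damping, they left open both the true limit and the value of adaptiveness.

In these applications the scarce resource is often the energy sent into the cells [2]. A single photon can visit all the cells in superposition, so counting energy turns CPF into unstructured search with a noisy oracle. For unitary oracles the cost is of order $\sqrt m$ [3,4], and the optimal mean cost is given by the adversary bound [5]. Particular noise models are known to force a linear cost: an oracle that sometimes fails to act [6], and dephasing or depolarizing of the query [7]. For optical probes there are bounds on the number of absorbed photons [8], and a recent study of bosonic search that includes loss [9].

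The closest general result is due to Hasenöhrl and Wolf [10] and concerns a single cell. Two channels with pure vacuum outputs can be told apart "interaction-free" [11] exactly when they differ on a subspace that contains the vacuum and on which one of them is isometric. To our knowledge, the cost of search has not been determined for a general pair of channels, and laws between $\sqrt m$ and $m$ have not been excluded.

In this paper we settle both points in finite dimension. We show that there are exactly three laws, give the criterion that separates them, and compute the optimal coefficient whenever the speedup survives. The main tool is an encoding that costs no extra energy and removes all the noise that zero-energy inputs can also produce. We then quantify how much adaptiveness the speedup needs. As an application, we obtain nearly matching limits for amplitude damping and Gaussian channels.

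*Preliminaries.—* Let $\Phi^{(B)}\neq\Phi^{(T)}$ be channels from a system $A$ to a system $O$, both finite-dimensional unless stated otherwise. Cell $n$ applies the target $\Phi^{(T)}$ and the other $m-1\ge1$ cells apply the background $\Phi^{(B)}$. The position $n$ is uniformly distributed, and all uses act independently.

As in Ref. [1], a protocol alternates rounds of probing with arbitrary noiseless operations on a quantum memory. Here the number of rounds may be any finite number. An input $\rho$ costs $\mathrm{Tr}(H\rho)$, where $H\ge0$ has a nonzero kernel $F$. Inputs in $F$, such as the vacuum, are called *free*. The mean energy of a protocol is its cost summed over all uses of all cells and averaged over $n$. For $0<\varepsilon<1$, let $E_m(\varepsilon)$ be the infimum of the mean energy over protocols with error probability at most $\varepsilon$. We abbreviate

$$s:=\max\Big\{0,\;1-\varepsilon-2\sqrt{\varepsilon/(m-1)}\Big\}.$$

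Two channels *agree* on a subspace if they act identically on all states supported there. Consider the linear combinations of Kraus operators of $\Phi^{(T)}$ that vanish on $F$. We call their common kernel $S$ the *hidden subspace*, so that

$$F\subseteq S\subseteq A .$$

An input is hidden if every event it can cause in the environment of the target can also be caused by a free input.

Suppose that the channels agree on $F$. They then have Stinespring isometries $V_B,V_T:A\to O\otimes Z$ that coincide on $F$. Let $Z_0$ be the smallest subspace with $V_TF\subseteq O\otimes Z_0$, and let $\Pi$ project onto it. For $\theta\in\{B,T\}$ put

$$K_\theta:=\Pi V_\theta,\qquad \Delta:=I-K_B^\dagger K_T,\qquad N:=I-K_T^\dagger K_T, \tag{1}$$

$$\kappa:=\max\big\{|\langle\alpha|\Delta|\beta\rangle|:\ \alpha\in A,\ \beta\in S,\ \langle\alpha|H|\alpha\rangle\le1,\ \langle\beta|H|\beta\rangle\le1\big\}. \tag{2}$$

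Vectors need not be normalized. All proofs are in the Supplementary Material.

*Adaptive protocols and reduction to a single use.—* We first condense an arbitrary protocol into two vectors. They collect the inputs sent to the background and to the target, respectively.

**Lemma 1.** *Let $V_B,V_T$ be Stinespring isometries of the two channels with a common environment, in any dimension. For a contraction $z$ on the environment, put $\Delta_z=I-V_B^\dagger zV_T$ and $N_z=I-V_T^\dagger z^\dagger zV_T$. If a protocol has mean energy $E$ and error at most $\varepsilon$, then there are a space $R$ and vectors $\alpha,\beta\in A\otimes R$ with*

$$2\,\mathrm{Re}\langle\alpha|\Delta_z|\beta\rangle\ge s,\qquad \langle\beta|N_z|\beta\rangle\le1,\qquad (m-1)\langle\alpha|H|\alpha\rangle+\langle\beta|H|\beta\rangle\le E. \tag{3}$$

The proof combines the adversary method [5,12] with the idea of Regev and Schiff [6] of following one subnormalized branch of a noisy evolution.

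*Extracting a lossy channel.—* For achievability we need access to the operators $K_\theta$. Their outputs include part of the environment, which the protocol does not hold. We show that they can nevertheless be simulated.

Add a state $|\varnothing\rangle$ of zero energy, put $W=K_BA+K_TA$, and let $\hat K_\theta=|\varnothing\rangle\langle\varnothing|\oplus K_\theta$ map $\mathbb C|\varnothing\rangle\oplus A$ to $\mathbb C|\varnothing\rangle\oplus W$. Define

$$\mathcal L_\theta(\rho)=\hat K_\theta\rho\hat K_\theta^\dagger+\mathrm{Tr}\big[(I-\hat K_\theta^\dagger\hat K_\theta)\rho\big]\,|\mathrm{lost}\rangle\langle\mathrm{lost}| , \tag{4}$$

where $|\mathrm{lost}\rangle$ is an orthogonal flag.

**Lemma 2.** *Suppose that $V_B=V_T$ on $F$ and that $A$ is finite-dimensional; $O$ and $Z$ may be infinite-dimensional. Then $\mathcal L_\theta$ can be approximated arbitrarily well in diamond norm by parallel uses of $\Phi^{(\theta)}$, with an encoder and a decoder independent of $\theta$. The total energy of the encoded input is given by $0\oplus H$, and at most one of the uses receives a non-free input.*

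The encoder places the signal in a superposition of positions among many free inputs. Related ideas underlie error filtration [13], convex splitting [14] and the correlation-to-displacement receiver [15].

Once the loss is flagged, a resonant interferometer can be tuned to stay dark on the background and light up on the target.

**Lemma 3.** *Under the assumptions of Lemma 2, let $\alpha,\beta\in A$ satisfy $g:=\|K_T\beta-K_B\alpha\|^2-\|\beta-\alpha\|^2>0$. Then*

$$E_m(\varepsilon)\le(1-\varepsilon)\,\frac{(m-1)\langle\alpha|H|\alpha\rangle+\langle\beta|H|\beta\rangle}{g}. \tag{5}$$

*Ultimate bounds.—* These lemmas lead to our main result.

**Theorem 1.** *Fix distinct finite-dimensional channels $\Phi^{(B)},\Phi^{(T)}$, a Hamiltonian $H\ge0$ with kernel $F\ne\{0\}$, and $0<\varepsilon<1$. As $m\to\infty$, exactly one of the following holds.*

*(i) The channels differ on $F$, and $E_m(\varepsilon)=0$.*

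*(ii) The channels agree on $F$ but differ on $S$. Then $\kappa>0$ and*

$$E_m(\varepsilon)=\frac{1-\varepsilon}{\kappa}\sqrt m+O(m^{1/4}). \tag{6}$$

*(iii) The channels agree on $S$, and $E_m(\varepsilon)=\Theta(m)$.*

The hidden subspace depends only on $F$ and the target. The background may be arbitrarily noisy, and exchanging the two channels can change the law. The protocol that attains Eq. (6) uses no entanglement between different cells.

If $F$ is spanned by one vacuum state with a pure output, then $S$ is the largest subspace containing it on which the target is isometric. This is the subspace that appears in Ref. [10]. When free inputs have mixed outputs, $S$ can be much larger than any isometric subspace.

For example, take a qubit with $H=|1\rangle\langle1|$. Let the target measure in the basis $|\pm\rangle$ and output the result, and let the background output a random bit. Both channels break entanglement. No nonzero combination of $|0\rangle\langle+|$ and $|1\rangle\langle-|$ annihilates $|0\rangle$, so $S=A$ and case (ii) applies.

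*The role of adaptiveness.—* A protocol has $r$ *layers* if its uses form $r$ batches, each made in parallel and of any size. Non-adaptive protocols have $r=1$. Let $E_{m,r}(\varepsilon)$ be the optimal mean energy with at most $r$ layers, and let $h$ be the smallest nonzero eigenvalue of $H$.

**Theorem 2.** *In the setting of Theorem 1, suppose that the channels agree on $F$. Then*

$$E_{m,r}(\varepsilon)\ge\frac{h\,s^2(m-1)}{16\,r}. \tag{7}$$

*In case (ii), $E_{m,r}(\varepsilon)=\Theta(m/r+\sqrt m)$ for large $m$, uniformly in $r\ge1$. Moreover, error $\varepsilon$ is then attained with $O(\sqrt m)$ layers, each containing at most one non-free input.*

Adaptiveness therefore gives an unbounded advantage throughout case (ii), with the same trade-off as noiseless parallel search [16]. The last statement shows that the speedup also survives a worst-case cap on the energy.

*Amplitude damping and Gaussian channels.—* Let $H$ be the photon number, and consider two families.

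(a) Qubit amplitude damping channels with damping probabilities $q_B\ne q_T$.

(b) One-mode phase-insensitive Gaussian channels with transmissivities or gains $\eta_B\neq\eta_T$, both of which send the vacuum to the thermal state with $\bar n$ photons. Here we set $q_\theta=1-\eta_\theta/(1+\bar n)\in[0,1]$.

In both cases put $\delta=|\sqrt{1-q_B}-\sqrt{1-q_T}|$ and

$$\Lambda_m=\frac{X+\sqrt{X^2+4(m-1)\delta^2}}{2\delta^2},\qquad X=(m-1)q_T+q_B. \tag{8}$$

**Theorem 3.** *For families (a) and (b), every $m\ge2$ and every $0<\varepsilon<1$,*

$$\frac{s^2}{4}\,\Lambda_m\le E_m(\varepsilon)\le(1-\varepsilon)\,\Lambda_m. \tag{9}$$

*If $q_T=0$, then $E_m(\varepsilon)=(1-\varepsilon)\sqrt m/\delta+O(1)$ as $m\to\infty$.*

The ratio of the two bounds tends to four as $\varepsilon\to0$. A transparent cell among absorbing ones is found with $O(\sqrt m)$ photons, while an absorbing cell among transparent ones needs $\Theta(m)$. Comparing Eqs. (7) and (9), the gain from adaptiveness for amplitude damping is unbounded as $q_T\to0$ and $m\to\infty$ at fixed $q_B>0$.

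Radar scanning by quantum illumination corresponds to $\eta_B=0$ and $0<\eta_T=\eta<1$. Then $\Lambda_m\sim m(1+\bar n-\eta)/\eta$, so no adaptive protocol achieves a Grover speedup. This complements the non-adaptive single-cell limits of Ref. [17]. By contrast, a quantum-limited amplifier has $q_T=0$, and is found with $O(\sqrt m)$ photons however bright the noise.

*Conclusions.—* We have classified the energy cost of CPF for all finite-dimensional channels. The cost is decided by the first of the spaces $F\subseteq S\subseteq A$ on which target and background differ. We have not determined the coefficient of the linear law in general. Our protocols may also consume many free inputs, so they do not settle the question of Ref. [1] for a small fixed number of rounds.

---

# Supplementary Material

Section I collects the properties of the hidden subspace. Sections II–IV prove the three lemmas, and Secs. V–VII prove the three theorems.

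## I. The hidden subspace

Assume that the channels agree on $F$, and choose dilations with the same finite-dimensional environment $Z$. Their restrictions to $F$ dilate the same channel, so they differ by a unitary on $Z$. Absorbing it into $V_B$ gives $V_B=V_T$ on $F$.

The linear combinations of Kraus operators of $\Phi^{(T)}$ are the operators $(I\otimes\langle e|)V_T$ with $e\in Z$. Such an operator vanishes on $F$ exactly when $e\perp Z_0$. Hence

$$S=\{\beta:\Pi V_T\beta=V_T\beta\}=\ker N. \tag{S1}$$

For $f\in F$ the vector $V_Bf=V_Tf$ is fixed by $\Pi$, so

$$\Delta f=\Delta^\dagger f=0. \tag{S2}$$

In Eq. (2) we may therefore take $\alpha,\beta\perp F$. The maximum is finite and attained, and $\kappa=0$ exactly when $\Delta$ vanishes on $S$.

**Lemma S1.** *The following are equivalent: (1) the channels agree on $S$; (2) $V_B=V_T$ on $S$; (3) $\kappa=0$.*

**Proof.** Clearly (2) implies (1). If (1) holds, then $V_B=(I\otimes U)V_T$ on $S$ for a unitary $U$. Restricting to $F$ shows that $U$ fixes the vectors $(\langle o|\otimes I)V_Tf$, with $o\in O$ and $f\in F$. These span $Z_0$, so Eq. (S1) gives (2).

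For $\beta\in S$ we have $\Delta\beta=\beta-V_B^\dagger V_T\beta$, so (2) implies (3). Conversely, $\Delta\beta=0$ gives $\langle V_B\beta|V_T\beta\rangle=\|\beta\|^2$, and hence $V_B\beta=V_T\beta$. ∎

## II. Proof of Lemma 1

Purify the protocol, so that its operations are isometries and its final measurement consists of orthogonal projectors $M_n$. Treat the uses one at a time, labelled by $t$, each with a fresh environment.

Under hypothesis $n$, replace $V_T$ by $zV_T$ at every use of cell $n$. Let $\phi_n^t$ be the resulting vector just before use $t$, and $\phi_n$ the final vector. These arise from the true states by a contraction on environments that are never touched again. Therefore every positive operator on the protocol's registers has an expectation no larger than its true one.

Write $\phi_n=a_n+b_n$ with $a_n=M_n\phi_n$. The $a_n$ are orthogonal with norm at most one, and $\sum_n\|b_n\|^2\le m\varepsilon$. Summing over ordered pairs,

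$$\sum_{j\ne n}\langle\phi_j|\phi_n\rangle=\sum_{j\neq n}\langle b_j|b_n\rangle+2\,\mathrm{Re}\sum_j\Big\langle b_j\Big|\sum_{n\ne j}a_n\Big\rangle\le m(m-1)\varepsilon+2m\sqrt{(m-1)\varepsilon}.$$

Each overlap also has modulus at most one. Thus

$$\frac1{m(m-1)}\sum_{j\ne n}\big(1-\langle\phi_j|\phi_n\rangle\big)\ge s. \tag{S3}$$

The overlap of the vectors for hypotheses $j$ and $n$ starts at one. A use $t$ of cell $n$ lowers it by $\langle\phi_j^t|\Delta_z|\phi_n^t\rangle$, and a use of cell $j$ lowers it by $\langle\phi_j^t|\Delta_z^\dagger|\phi_n^t\rangle$. All other steps preserve it. Define

$$\alpha=\frac1{\sqrt{m(m-1)}}\bigoplus_{(j,n,t)}\phi_j^t,\qquad\beta=\frac1{\sqrt{m(m-1)}}\bigoplus_{(j,n,t)}\phi_n^t,$$

where $j\ne n$, the use $t$ belongs to cell $n$, and $A$ is the input of that use. The left side of Eq. (S3) then equals $2\,\mathrm{Re}\langle\alpha|\Delta_z|\beta\rangle$.

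Each use of cell $n$ lowers the squared norm under hypothesis $n$ by $\langle\phi_n^t|N_z|\phi_n^t\rangle$. Hence

$$\langle\beta|N_z|\beta\rangle=\frac1m\sum_n\big(1-\|\phi_n\|^2\big)\le1.$$

Finally, $(m-1)\langle\alpha|H|\alpha\rangle$ is at most the mean energy sent to background cells, and $\langle\beta|H|\beta\rangle$ is at most the mean energy sent to the target. ∎

## III. Proof of Lemma 2

First let all spaces be finite-dimensional. Let $\Omega\in F'\otimes F$ be maximally entangled, where $F'$ is a reference, and put $Q=F'\otimes O$. The vector $\Psi=V_\theta\Omega\in Q\otimes Z_0$ does not depend on $\theta$, and its marginal has full support on $Z_0$. By the Schmidt decomposition, every vector of $Q\otimes Z_0$ is obtained from $\Psi$ by an operator on $Q$ alone. Fix a unit vector $f\in F'$, an orthonormal basis $\{e_k\}$ of $W$, and operators $X_k$ on $Q$ with

$$X_k\Psi=f\otimes e_k.$$

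**Encoder.** For $\ell$ uses, keep a tag register with basis $|0\rangle,\dots,|\ell\rangle$ and apply the isometry

$$|\varnothing\rangle\mapsto|0\rangle\,\Omega^{\otimes\ell},\qquad a\mapsto\frac1{\sqrt\ell}\sum_{t=1}^{\ell}|t\rangle\,\Omega^{\otimes(t-1)}\otimes(f\otimes a)\otimes\Omega^{\otimes(\ell-t)}\quad(a\in A).$$

The tags are orthogonal and $H\Omega=0$. This gives the claims about energy and non-free inputs.

**Decoder.** Let $W$ now also denote a register held by the protocol. Define an operator $J$ on $W\otimes Q^{\otimes\ell}$ by

$$J(e_k\otimes\xi)=\frac1{\sqrt\ell}\sum_{t=1}^\ell|t\rangle\otimes X_k^{(t)}\xi ,$$

where the superscript names the copy acted on. Split $V_\theta a=K_\theta a+(I-\Pi)V_\theta a$. The output for input $a$, including environments, is then

$$J\big(K_\theta a\otimes\Psi^{\otimes\ell}\big)+\chi,\qquad \chi=\frac1{\sqrt\ell}\sum_t|t\rangle\,\Psi^{\otimes(t-1)}\otimes\big(f\otimes(I-\Pi)V_\theta a\big)\otimes\Psi^{\otimes(\ell-t)}. \tag{S4}$$

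We need two estimates, both for $\|a\|\le1$. First,

$$J^\dagger J-I=\frac1\ell\sum_tY^{(t)},\qquad Y=\sum_{k,k'}|e_k\rangle\langle e_{k'}|\otimes(X_k^\dagger X_{k'}-\delta_{kk'}I).$$

We have $\langle\Psi|Y|\Psi\rangle=0$ as an operator on $W$. So the vectors $Y^{(t)}(K_\theta a\otimes\Psi^{\otimes\ell})$ are mutually orthogonal, and

$$\big\|(J^\dagger J-I)(K_\theta a\otimes\Psi^{\otimes\ell})\big\|\le\|Y\|/\sqrt\ell.$$

Second, $J^\dagger\chi$ is $1/\ell$ times a sum of $\ell$ vectors of bounded norm. In the $t$-th vector, environment $t$ lies in $Z_0^\perp$ and all the others lie in $Z_0$. These vectors are orthogonal, so $\|J^\dagger\chi\|=O(\ell^{-1/2})$.

Put $D=\varphi(J^\dagger J)J^\dagger$, where $\varphi(x)=\min\{1,x^{-1/2}\}$ and $\varphi(0)=1$. This is a contraction, since $x\varphi(x)^2\le1$. Also $\varphi\le1$ and $|x\varphi(x)-1|\le|x-1|$. By the two estimates, $D$ maps the vector (S4) to

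$$K_\theta a\otimes\Psi^{\otimes\ell}+O(\ell^{-1/2}).$$

Extend $D$ by $|0\rangle\otimes\xi\mapsto|\varnothing\rangle\otimes\xi$. It remains a contraction, does not depend on $\theta$, and does not act on the environments.

The decoder applies a two-outcome instrument with Kraus operator $D$ for success, and then discards $Q^{\otimes\ell}$. On failure it outputs $|\mathrm{lost}\rangle$. Before the discarding, the successful branch is within $O(\ell^{-1/2})$ of $\hat K_\theta\otimes\Psi^{\otimes\ell}$ in operator norm. It therefore converges in diamond norm to the first term of Eq. (4). Trace preservation gives the second term.

If $O$ and $Z$ are infinite-dimensional, the vectors $X\Psi$ with $X$ bounded form a dense subspace of $Q\otimes Z_0$. Since $W$ is finite-dimensional, we can choose bounded $X_k$ such that the $X_k\Psi$ are orthonormal and arbitrarily close to $f\otimes e_k$. This adds to Eq. (S4) an arbitrarily small error that does not depend on $\ell$. The rest is unchanged. ∎

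A protocol with finitely many uses of $\mathcal L_\theta$ can thus be run on the actual cells. The number of layers is the same. The error and the mean energy change arbitrarily little, because $H$ is bounded. From now on we design protocols for $\mathcal L_\theta$ with error strictly below $\varepsilon$.

## IV. Proof of Lemma 3

Put $d=\beta-\alpha$ and $d'=K_T\beta-K_B\alpha$. Define $C=|d\rangle\langle d'|/\|d'\|^2$, which maps $W$ to $A$. Then $Cd'=d$, and $\|C\|<1$ because $g>0$.

For $v\perp|\varnothing\rangle$, let $U(v)$ be the plane rotation taking $|\varnothing\rangle$ to the normalization of $|\varnothing\rangle+v$. It satisfies

$$U(v)=I+|v\rangle\langle\varnothing|-|\varnothing\rangle\langle v|+O(\|v\|^2).$$

Fix an integer $k$ and a small $\lambda>0$. A *trial* on one cell starts from $|\varnothing\rangle$ and repeats the following steps $k$ times.

1. Apply $U(\lambda\alpha)$ and then $\mathcal L_\theta$. End the trial if the output is $|\mathrm{lost}\rangle$.
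2. Apply $U(\lambda K_B\alpha)^\dagger$.
3. Apply the instrument with operators $1\oplus C$ and $0\oplus\sqrt{I-C^\dagger C}$. The second outcome is a *click* and ends the trial.

On a background cell, step 2 returns the surviving state exactly to $|\varnothing\rangle$. There is never a click, and the trial has mean energy $e_B\le\lambda^2k\langle\alpha|H|\alpha\rangle$.

On the target, the unnormalized surviving state before repetition $t$ is $|\varnothing\rangle+\lambda d_t+O(\lambda^2)$, where

$$d_0=0,\qquad d_t'=K_T(\alpha+d_t)-K_B\alpha,\qquad d_{t+1}=Cd_t'.$$

The click probability and the mean energy of the trial are

$$p=\lambda^2\sum_{t<k}\big(\|d_t'\|^2-\|d_{t+1}\|^2\big)+O(\lambda^3),\qquad e_T=\lambda^2\sum_{t<k}\langle\alpha+d_t|H|\alpha+d_t\rangle+O(\lambda^3).$$

Since $d_{t+1}-d=CK_T(d_t-d)$, we have $d_t\to d$ and $d'_t\to d'$. Letting first $\lambda\to0$ and then $k\to\infty$ gives

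$$\frac{(m-1)e_B+e_T}{p}\le\frac{(m-1)\langle\alpha|H|\alpha\rangle+\langle\beta|H|\beta\rangle}{g}+o(1). \tag{S5}$$

Now run a trial on every cell, and repeat until the first click, at most $L$ times. The target is found with probability $P_L=1-(1-p)^L$, and the mean number of repetitions is $P_L/p$.

Given $0<\varepsilon'<\varepsilon$, choose $L$ with $P_L\ge1-\varepsilon'$. Run this procedure with probability $(1-\varepsilon')/P_L$, and otherwise guess. The error is at most $\varepsilon'$, and the mean energy is $1-\varepsilon'$ times the left side of Eq. (S5). Apply Lemma 2 and let $\varepsilon'\to\varepsilon$. ∎

## V. Proof of Theorem 1

### A. Lower bounds

Assume that the channels agree on $F$. By Eq. (S2), $\Delta=H^{1/2}GH^{1/2}$ for an operator $G$ supported on $F^\perp$. Let $P$ project onto $H^{1/2}S$. Equation (2) says that $\|GP\|=\kappa$.

The operator $G(I-P)H^{1/2}$ vanishes on $S=\ker N$, so it equals $G'N^{1/2}$ for some $G'$. Put $\nu=\|G'\|$. Then

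$$\Delta=H^{1/2}\big(GPH^{1/2}+G'N^{1/2}\big).$$

Apply Lemma 1 with $z=\Pi$, for which $\Delta_z=\Delta$ and $N_z=N$. Write $x=\langle\alpha|H|\alpha\rangle$ and $y=\langle\beta|H|\beta\rangle$, so that $(m-1)x+y\le E$. We obtain

$$s\le2\sqrt x\,\big(\kappa\sqrt y+\nu\big)\le\frac{\kappa E}{\sqrt{m-1}}+2\nu\sqrt{\frac E{m-1}}. \tag{S6}$$

In case (iii), Lemma S1 gives $\kappa=0$. Since $s\to1-\varepsilon$, Eq. (S6) forces $E=\Omega(m)$.

In case (ii) we have $\kappa>0$, and we may assume $E\le\sqrt m/\kappa$. The last term of Eq. (S6) is then $O(m^{-1/4})$, so $E\ge(1-\varepsilon)\sqrt m/\kappa-O(m^{1/4})$.

### B. Upper bound in case (ii)

Let $\alpha_0,\beta_0$ attain Eq. (2), with $\langle\alpha_0|\Delta|\beta_0\rangle=\kappa$. Take $\alpha=\alpha_0/\sqrt{m-1}$ and $\beta=\beta_0$. Since $N\beta=0$,

$$g=2\,\mathrm{Re}\langle\alpha|\Delta|\beta\rangle-\langle\alpha|(I-K_B^\dagger K_B)|\alpha\rangle\ge\frac{2\kappa}{\sqrt{m-1}}-\frac{\|\alpha_0\|^2}{m-1}.$$

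The numerator in Eq. (5) is at most $2$. Hence $E_m(\varepsilon)\le(1-\varepsilon)\sqrt m/\kappa+O(1)$.

### C. Upper bounds in cases (i) and (iii)

We use a standard sequential test, as in classical noisy search [18]. The channels differ, so some input and binary measurement give the outcome $1$ with probabilities $p_T>p_B$. In case (i) the input can be chosen free. Put $\mu=(p_T-p_B)/2$.

On each cell, repeat this experiment and add up the outcomes, subtracting $(p_T+p_B)/2$ from each. Reject the cell as soon as the sum is at most $-a$. Accept it if it survives $k$ repetitions.

By Hoeffding's inequality, the target is rejected with probability at most $\sum_{j\ge a}e^{-2j\mu^2}$. This is below $\varepsilon/2$ for a large constant $a$. A background cell survives $j\ge2a/\mu$ repetitions with probability at most $e^{-j\mu^2/2}$, so it is probed $O(1)$ times on average. For a suitable $k=O(\log m)$, the probability that any background cell is accepted is below $\varepsilon/2$. The mean energy is $O(m)$, and it is zero in case (i). ∎

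## VI. Proof of Theorem 2

### A. Lower bound

Use the notation of Sec. II with $z=I$, and consider one layer, with incoming states $\psi_n$. Let $\Gamma_n$ be the tensor power of $V_B^\dagger V_T$ acting on the inputs of cell $n$. Let $P_n$ project onto the complement of the subspace in which all these inputs are free. Both $\Gamma_n$ and $\Gamma_n^\dagger$ fix that subspace pointwise, so $I-\Gamma_n=P_n(I-\Gamma_n)P_n$.

The layer changes $\langle\psi_j|\psi_n\rangle$ by the matrix element of

$$I-\Gamma_j^\dagger\Gamma_n=(I-\Gamma_n)+\Gamma_n(I-\Gamma_j^\dagger).$$

This change has modulus at most $2\|P_n\psi_j\|+2\|P_j\psi_n\|$.

The energy operator of cell $n$ dominates $hP_n$. If layer $i$ has mean energy $E_i$, the change averaged over ordered pairs is therefore at most $4\sqrt{E_i/(h(m-1))}$. Equation (S3) and the Cauchy–Schwarz inequality give $s\le4\sqrt{rE/(h(m-1))}$, which is Eq. (7). In case (ii), Theorem 1 adds the bound $\Omega(\sqrt m)$.

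### B. Making the background opaque

Assume case (ii). By Lemma S1 there is a unit vector $\beta\in S$ with $w:=\langle K_T\beta|K_B\beta\rangle\ne1$. Encode a "photon" as $\beta$, apply $\mathcal L_\theta$, and decode the unit vector $K_T\beta$ as the photon. Keep $|\varnothing\rangle$ unchanged and declare everything else lost. The photon now passes the target with amplitude $1$ and the background with amplitude $w$.

We can make $w=0$ with a constant number of passes, while keeping the target amplitude equal to $1$.

If $0<w<1$, give the photon an internal qubit in the state $v=(1,1)/\sqrt2$. Send its component along $(0,1)$ through the cell, then its component along $(1,i)/\sqrt2$, and finally project onto $v$. A failed projection counts as a loss. The background amplitude becomes

$$\frac{1+w}2-\frac{(1-w)\,[\,1+w+i(1-w)\,]}4,$$

which is not real. So we may assume $w=0$ or $w\notin[0,1]$.

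In the latter case the first few powers of $w$ do not lie in an open half-plane bounded by a line through the origin. Hence $\sum_kp_kw^k=0$ for some finitely supported probability distribution. Prepare an internal state $\sum_k\sqrt{p_k}|k\rangle$, send component $k$ through $k$ times, and project back onto this state. The background amplitude is now zero.

Consider a set of $b$ cells and a register with basis $|\varnothing\rangle,|1\rangle,\dots,|b\rangle$, where $|j\rangle$ means one photon in cell $j$. We have built a *filter* for this register. If the target is at $n$, its no-loss operator is $|\varnothing\rangle\langle\varnothing|+|n\rangle\langle n|$, and every other $|j\rangle$ is lost with a flag. The filter takes a constant number $c_0$ of layers, each with at most one non-free input.

### C. Searching with the filter

A loss reveals that a background cell was probed, which would destroy the coherence of Grover's iteration. We arrange for losses to be equally likely, to leading order, whether or not the target has been found.

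Put $\mu=b^{-1/2}$ and $|\sigma\rangle=\mu\sum_j|j\rangle$. Start a memory register in $|\varnothing\rangle$. In each iteration, map it into two registers by

$$|\varnothing\rangle\mapsto\frac{|\varnothing,\varnothing\rangle+|\sigma,\varnothing\rangle}{\sqrt2},\qquad|j\rangle\mapsto\frac{|j,\varnothing\rangle-\mu|\sigma,\varnothing\rangle+|\sigma,j\rangle+\mu|\mathrm{fail}\rangle}{\sqrt2},$$

where $|\mathrm{fail}\rangle$ is an orthogonal flag. This is an isometry, because the vectors $|j\rangle-\mu|\sigma\rangle$ are orthogonal to $|\sigma\rangle$ and have inner products $\delta_{jj'}-\mu^2$.

Now filter the first register. After a loss, keep the second register as the new memory. If there is no loss and the second register is found in $|\varnothing\rangle$, keep the first. In all other cases abort.

If the set contains no target, the memory stays in $|\varnothing\rangle$. Otherwise it stays in the span of $|\varnothing\rangle$ and $|n\rangle$. The $b-1$ loss outcomes all act there in the same way, so the iteration has two Kraus operators on this span,

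$$R_0=\frac{I+\mu|n\rangle\langle\varnothing|-\mu^2|n\rangle\langle n|}{\sqrt2},\qquad R_1=\sqrt{1-\mu^2}\;\frac{I-\mu|\varnothing\rangle\langle n|}{\sqrt2}.$$

With $\Sigma=|n\rangle\langle\varnothing|-|\varnothing\rangle\langle n|$,

$$R_0\rho R_0^\dagger+R_1\rho R_1^\dagger=e^{\mu\Sigma/2}\rho\,e^{-\mu\Sigma/2}+O(\mu^2).$$

Both maps are contractions in trace norm, so the errors add. After $\lceil\pi\sqrt b\rceil$ iterations, measuring the memory gives $n$ with probability $1-O(b^{-1/2})$. Taking $b=m$ proves the last claim of the theorem.

For general $r$, let $b\le m$ be the largest integer with $c_0\lceil\pi\sqrt b\rceil\le r$. Cover the cells by $\lceil m/b\rceil$ sets of size $b$ and search them in parallel. If $r$ and $m$ exceed a constant, the error is below $\varepsilon$, and the energy is $O(m/\sqrt b)=O(m/r+\sqrt m)$.

For bounded $r$, one layer suffices. Use the original amplitude $w\ne1$ and send $(|\varnothing\rangle+|\text{photon}\rangle)/\sqrt2$ into each cell. Test for the state orthogonal to $|\varnothing\rangle+w|\text{photon}\rangle$. The background never gives this outcome, and the target gives it with a fixed positive probability. A constant number of parallel copies per cell brings the error below $\varepsilon$ with energy $O(m)$. ∎

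## VII. Proof of Theorem 3

Put $\tau_\theta=\sqrt{1-q_\theta}$, $c=1-\tau_B\tau_T$ and $m'=m-1$. Then $c^2=\delta^2+q_Bq_T$. The matrix

$$M=\begin{pmatrix}m'q_T&\sqrt{m'}\,c\\ \sqrt{m'}\,c&q_B\end{pmatrix}$$

has trace $X$ and determinant $-m'\delta^2$. Its only positive eigenvalue is $\delta^2\Lambda_m$.

We use the standard decomposition of a channel in family (b): it is a pure-loss channel of transmissivity $\tau_\theta^2$, followed by a quantum-limited amplifier of gain $1+\bar n$ [19]. The loss has the dilation

$$|k\rangle\mapsto\sum_{l=0}^k\binom kl^{1/2}\tau_\theta^{\,k-l}q_\theta^{\,l/2}\,|k-l\rangle|l\rangle,$$

and the dilation $V_{\rm amp}$ of the amplifier does not depend on $\theta$. Family (a) is the restriction to $k\le1$, with no amplifier.

### A. Upper bound

Restrict the input to $k\le1$. For $\bar n>0$, the vector $V_{\rm amp}|0\rangle$ is a two-mode squeezed vacuum, whose marginal has full support. For $\bar n=0$ the amplifier is trivial. In either case $Z_0$ is the whole amplifier environment together with the vacuum of the loss environment. Hence $K_\theta|1\rangle$ is $\tau_\theta$ times a unit vector independent of $\theta$.

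For $\alpha=a|1\rangle/\sqrt{m'}$ and $\beta=b|1\rangle$ with $a,b$ real, the numerator of Eq. (5) is $a^2+b^2$, and

$$g=\frac{2c\,ab}{\sqrt{m'}}-\frac{q_Ba^2}{m'}-q_Tb^2.$$

This is the quadratic form of $\delta^2M^{-1}$, whose largest eigenvalue is $1/\Lambda_m$. Lemma 3 gives $E_m(\varepsilon)\le(1-\varepsilon)\Lambda_m$.

### B. Lower bound

Assume $s>0$. Apply Lemma 1, with no restriction on the photon number. Take $z|l\rangle=\zeta^l|l\rangle$ on the loss environment, where $\zeta=\sqrt{q_Bq_T}/c<1$. By the binomial theorem, $\Delta_z$ and $N_z$ are diagonal, with entries

$$\Delta_k=1-(1-\gamma)^k,\qquad N_k=1-(1-\gamma')^k,\qquad\gamma=\frac{\delta^2}c,\quad\gamma'=\frac{q_T\delta^2}{c^2}.$$

Define $x$ and $y$ as in Sec. V. Since $0\le\Delta_k\le k\gamma$,

$$s\le2\gamma\sqrt{xy}. \tag{S7}$$

The Cauchy–Schwarz inequality gives

$$(1-\gamma)^2=\big(\tau_B\tau_T+\zeta\sqrt{q_Bq_T}\big)^2\le\tau_T^2+\zeta^2q_T=1-\gamma'.$$

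So, for $q_T>0$,

$$\Delta_k^2=\gamma^2\Big(\sum_{j<k}(1-\gamma)^j\Big)^2\le k\gamma^2\sum_{j<k}(1-\gamma')^j=\frac{\delta^2}{q_T}\,kN_k .$$

Together with $\langle\beta|N_z|\beta\rangle\le1$, this yields $s^2\le4\delta^2x/q_T$.

Write $x=s^2\xi/(4\delta^2)$. We have shown that $\xi\ge q_T$, which also holds trivially if $q_T=0$. Equation (S7) gives $\xi>0$ and $y\ge c^2/(\delta^2\xi)$. Since $s\le1$,

$$E\ge m'x+y\ge\frac{s^2}{4\delta^2}\Big(m'\xi+\frac{4c^2}\xi\Big)\ge\frac{s^2}{4\delta^2}\Big(m'\xi_*+\frac{4c^2}{\xi_*}\Big),$$

where $\xi_*=\max\{q_T,\,2c/\sqrt{m'}\}$ is the minimizer over $\xi\ge q_T$.

From $q_Bq_T\le c^2$ and $q_B\le2(1-\tau_B)\le2c$ we get $q_B\le4c^2/\xi_*$. Replace the diagonal of $M$ by $(m'\xi_*,\,c^2/\xi_*)$. The resulting matrix $M_*$ is positive of rank one, and $M\le M_*+(3c^2/\xi_*)I$. Therefore

$$\delta^2\Lambda_m\le\mathrm{Tr}\,M_*+\frac{3c^2}{\xi_*}=m'\xi_*+\frac{4c^2}{\xi_*},$$

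which proves $E\ge s^2\Lambda_m/4$.

If $q_T=0$, then $\gamma=c=\delta$, and Eq. (S7) gives $E\ge2\sqrt{m'xy}\ge s\sqrt{m'}/\delta$. Also $\Lambda_m=\sqrt{m'}/\delta+O(1)$. The two bounds agree up to $O(1)$. ∎
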